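# What k-NN Filtering Throws Away: Minimax Rates for Retraining on Filtered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against noisy labels deletes every example that is outvoted by its $k$ nearest neighbors and retrains on the rest. We determine how accurate any retrained model can be. We consider binary classification on a $D$-dimensional cube with an $\alpha$-Hölder regression function. The feature density is unknown, bounded above and below, and Lipschitz if $\alpha>1$. For $\alpha\le2$ and every odd $k\le n$, the smallest margin at which the Bayes labels can be recovered away from the faces of the cube is, up to logarithms,
$$n^{-\frac{\alpha}{2\alpha+D}}+(nw)^{-\frac{\alpha}{2\alpha+D-1}}+(k/n)^{\alpha/D},\qquad w=k^{-1/2}+(k/n)^{1/D}.$$
For $1<\alpha\le2$, an intermediate range of $k$ therefore causes an irreversible polynomial loss, although some smaller and larger values do not. We also show that, when the label probabilities stay away from 0 and 1, a fixed odd $k$ preserves the optimal exponent at every smoothness. No polynomially growing $k$ does.

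## 1 Introduction

Filtering a training set is a step towards training another model. A filter should therefore be judged both by the labels it removes and by what can still be learned from those it keeps.

Bahri, Jiang and Gupta (2020) filter with a $k$-nearest neighbor ($k$-NN) vote in a learned representation and then retrain. Their theory treats the representation as fixed and concerns the vote itself. For Hölder exponent $\alpha\le1$, suitable $k$ and well-separated corruptions, they show that the filter keeps exactly the Bayes-optimal labels wherever the margin exceeds a multiple of
$$\sqrt{\log n/k}+(k/n)^{\alpha/D}.$$
This bound calls for a $k$ that grows polynomially with $n$. Yet their experiments find the retrained model insensitive to $k$, and they hypothesize that a fixed value is adequate for large datasets.

We study the whole procedure, allowing the retraining step to be any function of the filtered sample. The setting is binary classification with odd $k$ and a fixed representation on a cube, whose density is unknown and bounded above and below. Our contributions are:

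- **A lower bound for every retraining method**, at every smoothness $\alpha$ and for every odd $k$. It needs no adversarial corruption (Theorem 1).
- **A matching upper bound for $\alpha\le2$**, up to logarithms. It holds away from the faces of the cube and assumes a Lipschitz density when $\alpha>1$. It is attained by a second majority vote, which also tolerates separated corruptions (Theorem 2).
- **An asymptotic justification for fixing $k$.** If the label probabilities stay away from 0 and 1, a filter with fixed $k$ costs at most a factor $n^\varepsilon$, for every $\alpha$ and every $\varepsilon>0$. The density need not be smooth (Theorem 3).

The resulting dependence on $k$ is not a bias–variance tradeoff. Take a twice differentiable regression function on the line. The best attainable margin is about $n^{-2/5}$ for $k\le n^{2/5}$, as if nothing had been removed. It worsens to $n^{-1/3}$ at $k=n^{2/3}$, returns to $n^{-2/5}$ at $k=n^{4/5}$, and then worsens again. The bad value $n^{2/3}$ is the one that the analysis of Bahri et al. recommends under a Lipschitz assumption.

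## 2 Related Work

We discuss filtering in Section 2.1 and nearest neighbor rates in Section 2.2.

### 2.1 Training on filtered labels

**Editing:** Deleting outvoted examples goes back to Wilson (1972). Wagner (1973) and Penrod and Wagner (1977) studied the limiting behavior of 1-NN on the edited sample. Daelemans et al. (1999) found experimentally that editing can hurt. Cheng et al. (2020) observed that keeping only examples with Bayes-optimal labels induces a covariate shift. Our lower bound hides a change of decision boundary inside such a shift.

**Two-Stage Methods:** Xue and Kpotufe (2018) relabel subsamples by $k$-NN and then apply 1-NN, attaining minimax rates up to logarithms for $\alpha\le1$ with a tuned $k$. Gao and Xu (2020) fit a linear classifier to a kernel regression estimate and show that the best first-stage bandwidth is not the best for their final estimator. These results concern particular second stages. We know of no earlier minimax bound, as a function of $k$, over all learners that receive an edited sample.

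### 2.2 Nearest neighbor rates

Stone (1982) gives the optimal regression rates from an unfiltered sample. Chaudhuri and Dasgupta (2014) give finite-sample rates for $k$-NN, and Hall et al. (2008) analyze its second-order bias. Gao et al. (2016), Reeve and Kabán (2019) and Cannings et al. (2020) treat random label noise. Measuring corruptions by their minimum pairwise distance is due to Bahri et al. (2020).

Our proofs use the methods of Le Cam and Assouad (see Tsybakov, 2009) and standard facts about Poisson processes (Last and Penrose, 2017). The estimator in Theorem 3 extends the inverse-probability weighting of Horvitz and Thompson (1952) to selection that depends on unseen points.

## 3 Filtering and Retraining Algorithm

Labels take values in $\{-1,+1\}$, and $k\le n$ is odd. The sample consists of $n$ i.i.d. *clean* examples and a possibly empty set $C$ of corrupted examples. The set $C$ has arbitrary labels and distinct locations, and is fixed before the clean examples are drawn. Its minimum pairwise distance is $S_2(C)$, taken to be infinite if $|C|\le1$.

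**Definition 1 ($k$-NN filter).** The *vote* at an example is the majority label among the $k$ examples nearest to it, including itself. The example *survives* if its label equals its vote. The *filtered sample* is the set of survivors.

Distance ties may be broken arbitrarily. Theorem 2 concerns the following procedure.

> **Algorithm 1: Filter, then vote again**
>
> **Inputs:** the sample, $k$, a radius $h$.
>
> 1. Compute the filtered sample.
> 2. Round a query $x$ to a nearest point $x'$ of the grid $n^{-1}\mathbb Z^D$.
> 3. Predict the majority label of the survivors in the ball $B(x',h)$.

## 4 Theoretical Analysis

Clean features have density $p$ on $\mathcal X=[-\frac12,\frac12]^D$. Write $f(x)=\mathbb E[Y\mid X=x]$, so the Bayes label is $\operatorname{sgn}f(x)$ and $|f(x)|$ is the margin. To avoid edge effects, we evaluate classifiers on $\mathcal X_0=[-\frac14,\frac14]^D$. Fix $\alpha>0$ and $\Lambda\ge2$.

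**Assumption 1 (Bounded density).** $1/\Lambda\le p\le\Lambda$.

**Assumption 2 (Hölder smoothness).** With $\ell=\lceil\alpha\rceil-1$, the partial derivatives of $f$ of order at most $\ell$ are bounded by $\Lambda$. Those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $\Lambda$.

The last assumption lets a local average benefit from smoothness beyond first order.

**Assumption 3 (Lipschitz density).** If $\alpha>1$, then $p$ is $\Lambda$-Lipschitz.

**Definition 2 (Minimax margin after filtering).** Let $C=\emptyset$. A learner may be randomized and may know $n,k,\alpha,\Lambda$, but its only data are the filtered sample. It *attains margin* $\Delta$ if, under every distribution satisfying Assumptions 1–3, with probability at least $3/4$ its output equals $\operatorname{sgn}f$ on all of $\{x\in\mathcal X_0:|f(x)|\ge\Delta\}$. The infimum of attainable margins is $\Delta^*(n,k)$.

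Throughout, $L=\log n$ and
$$r=(k/n)^{1/D},\qquad w=k^{-1/2}+r,$$
$$\rho_0=n^{-\frac{\alpha}{2\alpha+D}},\qquad \rho_1=(nw)^{-\frac{\alpha}{2\alpha+D-1}},\qquad \rho=\max\{\rho_0,\rho_1,r^\alpha\}.$$
Up to logarithms, $\rho_0$ is the optimal margin without filtering. Except in Theorem 3, constants and the meaning of "large $n$" depend only on $\alpha,D,\Lambda$. Proofs are in the Appendix.

**Theorem 1 (Lower bound for any retraining method).** Let $\alpha>0$ and $\nu=\min\{\alpha,2\}$. There are $c,K>0$ such that, for large $n$ and every odd $k\le n$:

(a) $\Delta^*(n,k)\ge c\max\{\rho_0,\rho_1/\sqrt L\}$.

(b) If $kr^{2\nu}\ge KL$, then $\Delta^*(n,k)\ge cr^\nu$.

In particular, $\Delta^*(n,k)\ge c\rho/\sqrt L$ when $\alpha\le2$.

The next result shows that for $\alpha\le2$ there is no other obstruction.

**Theorem 2 (A second vote is optimal).** Let $0<\alpha\le2$ and suppose Assumptions 1–3 hold. Let $n$ be large, $k\le n$ odd, and $nS_2(C)^D\ge\rho^{-2}$. With probability at least $1-1/n$, Algorithm 1 with $h=\rho^{1/\alpha}$ returns the Bayes label at every $x\in\mathcal X_0$ with $|f(x)|\ge4\rho L^2$. Hence
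$$c\rho/\sqrt L\ \le\ \Delta^*(n,k)\ \le\ 4\rho L^2 .$$

**Remark 1.** For $\alpha\le1$ we have $\rho_1\le\rho_0$, so the rate is $\rho_0+(k/n)^{\alpha/D}$. Retraining thus replaces the term $\sqrt{\log n/k}$ of Bahri et al. by the unfiltered minimax rate, while no retraining removes their term $(k/n)^{\alpha/D}$. Up to logarithms, our condition on $S_2(C)$ is the one their Theorem 1 needs for the same margin.

The loss also appears in the excess risk $\mathcal E(\hat g)=\int_{\mathcal X_0}|f|\,1[\hat g\ne\operatorname{sgn}f]\,p$.

**Corollary 1 (Rates under a Tsybakov condition).** Let $1<\alpha\le2$, let $k\le n^{2\alpha/(2\alpha+D)}$ be odd, and let $C=\emptyset$. Consider the distributions satisfying Assumptions 1–3 and $\mathbb P(|f(X)|\le t)\le32t$ for all $t>0$. For large $n$, the minimax value of $\mathbb E\,\mathcal E(\hat g)$ over learners given the filtered sample lies between $c\rho^2/L$ and $K\rho^2L^4$.

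We now fix $k$ and allow any smoothness. Assumption 3 is no longer needed.

**Theorem 3 (Fixed $k$).** Fix an odd $k$ and $\alpha,\varepsilon>0$. Suppose Assumptions 1 and 2 hold, $|f|\le1-1/\Lambda$, and $S_2(C)\ge n^{-1/(2\alpha+D)}$. There is an estimator $\hat f$, computed from the filtered sample, such that for $n\ge n_0(k,\alpha,\varepsilon,D,\Lambda)$, with probability at least $1-1/n$,
$$\sup_{x\in\mathcal X}|\hat f(x)-f(x)|\le n^{\varepsilon}\rho_0 .$$

**Remark 2.** No choice $k\asymp n^\kappa$ with $0<\kappa\le1$ has this property for all $\alpha$. Take $\alpha>2$ with $2/(2\alpha+D)<\kappa$. If $\kappa<2\alpha/(2\alpha+D)$, then $\rho_1/\rho_0$ grows polynomially. Otherwise Theorem 1(b) applies and $r^2/\rho_0$ grows polynomially. The distributions used for Theorem 1 have $|f|\le\frac12$, so they satisfy the hypotheses of Theorem 3.

### 4.1 Impact of the Number of Neighbors

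For $1<\alpha\le2$, Theorems 1 and 2 give four regimes, up to logarithms.

| Range of $k$ | $\Delta^*(n,k)$ | As $k$ grows |
|---|---|---|
| $1$ to $n^{2/(2\alpha+D)}$ | $\rho_0$ | stays optimal |
| $n^{2/(2\alpha+D)}$ to $n^{2/(2+D)}$ | $(n/\sqrt k)^{-\alpha/(2\alpha+D-1)}$ | worsens |
| $n^{2/(2+D)}$ to $n^{2\alpha/(2\alpha+D)}$ | $(nr)^{-\alpha/(2\alpha+D-1)}$ | returns to $\rho_0$ |
| $n^{2\alpha/(2\alpha+D)}$ to $n$ | $(k/n)^{\alpha/D}$ | worsens |

To see why, suppose $f$ crosses zero with constant slope. An optimal learner locates the crossing from the label frequencies within distance $n^{-1/(2\alpha+D)}$ of it. After filtering, both labels survive only within about $k^{-1/2}$ of the boundary, and the votes there depend on examples a further distance $r$ away.

Outside this band of width $w$, the learner sees a single label with density $p(1+|f|)/2$. Since $p$ is unknown, a small change in $f$ can be offset by a change in $p$. The band is narrowest at $k\asymp n^{2/(2+D)}$, so the choice that optimizes the filter's Lipschitz guarantee leaves the least information about such a boundary.

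## 5 Conclusions and Open Questions

In our setting, the $k$ that makes filtering accurate can differ greatly from the $k$ that preserves information for retraining. Fixed values preserve the optimal exponent, which supports the hypothesis of Bahri et al. The support is asymptotic, since the constants in Theorem 3 grow rapidly with $k$.

We have not determined the rate for $\alpha>2$ with growing $k$, or the exact logarithmic factors. Theorem 1(a) uses the freedom to vary $p$ among Lipschitz densities, and the rate for smoother densities is open. So is the case of a representation learned from the same noisy labels.

## Appendix

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants. In Appendices A and B, all estimates, including $o(\cdot)$, are uniform in $k$. A quantity is *negligible* if it is $O(n^{-K})$, where $K$ can be made as large as desired by adjusting constants. We use three facts.

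First, $nw^{D+2}\ge nr^D/k=1$, so
$$w\ge n^{-1/(D+2)}.\tag{1}$$
Also, $\rho_1\le\rho_0$ exactly when $w\ge n^{-1/(2\alpha+D)}$. By (1), this always holds for $\alpha\le1$.

Second, a ball of radius $t\le\sqrt D$ centered in $\mathcal X$ has probability $\asymp t^D$. Put
$$R=K_0\big((k+L)/n\big)^{1/D}$$
with $K_0\ge1$ large. By Chernoff's bound, every clean example has its $k$ nearest clean examples within distance $R$, except with negligible probability.

Third, an event that is negligible for a Poisson sample $\Pi$ of mean size $n$ is negligible for a sample of size exactly $n$, because $\mathbb P(|\Pi|=n)\gtrsim n^{-1/2}$. For the Poisson sample, Mecke's formula states that
$$\mathbb E\sum_{Z\in\Pi}F(Z,\Pi)=n\,\mathbb E F(Z',\Pi\cup\{Z'\})$$
for bounded measurable $F$ and an independent example $Z'$.

### A Proof of Theorem 1

**Part (a): construction.** Choose $K$ large and then $c$ small. Set
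$$h=\max\big\{n^{-\frac1{2\alpha+D}},\ (nw\sqrt L)^{-\frac1{2\alpha+D-1}}\big\},\qquad a=ch^\alpha,\qquad v=K(w\sqrt L+h^\alpha).$$
Then $h\to0$ and $a\gtrsim\max\{\rho_0,\rho_1/\sqrt L\}$. Moreover,
$$nh^{2\alpha+D-1}\min\{h,v\}\le2K.\tag{2}$$
This is immediate if the first term defines $h$. Otherwise $\alpha>1$, and (1) gives $h^\alpha\le(nw)^{-1/(D+1)}\le w$. Hence $v\le2Kw\sqrt L$, and (2) follows.

Place $M\asymp h^{1-D}$ disjoint balls $B(u_j,h)$ in $\mathcal X_0$, centered on the hyperplane $\{z_1=0\}$. Let $\psi$ be a smooth radial function with values in $[0,1]$, supported in the unit ball and equal to 1 on $B(0,\frac12)$. Let $\chi(z)$ be $z_1/v$ clipped to $[-1,1]$. For $\omega\in\{\pm1\}^M$, define
$$f_\omega(z)=\frac{z_1}4+a\sum_j\omega_j\,\psi\Big(\frac{z-u_j}h\Big),\qquad p_\omega(z)=\frac1Z\cdot\frac{1+\chi(z)z_1/4}{1+\chi(z)f_\omega(z)}.$$

The second fraction equals 1 outside the balls. On $B(u_j,h)$, reflecting $z_1\mapsto-z_1$ has the same effect on it as flipping $\omega_j$. Thus neither the normalizer $Z$ nor the probability of the slab $S=\{|z_1|\le v\}$ depends on $\omega$.

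That fraction is $1+O(a)$. For $\alpha>1$, its Lipschitz constant is $O(a/v+a/h)=O(c)$. The sum of bumps has Hölder norm $O(c)$. So Assumptions 1–3 hold, and $|f_\omega|\le\frac12$.

**Reduction to censored data.** Censor the sample by replacing every example $(z,y)$ with $z\notin S$ and $y\ne\operatorname{sgn}z_1$ by a blank symbol. We claim that, except with probability $o(1)$, the filtered sample is a fixed function of the censored one.

By (1), $R\lesssim w$, so $R\le v/4$. Condition on locations for which all $k$-NN radii are at most $R$. If an example has $|z_1|>v/2$, each of its neighbors $z'$ satisfies
$$\operatorname{sgn}(z_1)f_\omega(z')\ge v/16-a\ge v/32 .$$
Since $kv^2\ge K^2L$, Hoeffding's inequality and a union bound show that all such examples have vote $\operatorname{sgn}z_1$, except with probability $o(1)$.

On this event, the survivors with $|z_1|>v/2$ are the examples labeled $\operatorname{sgn}z_1$, none of which is censored. An example with $|z_1|\le v/2$ has all its neighbors in $S$, so its vote can be computed from the uncensored examples. This proves the claim.

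**Indistinguishability.** Let $\omega,\omega'$ differ only in coordinate $j$. Outside $S$, uncensored examples have density
$$p_\omega\cdot\frac{1+\chi f_\omega}2=\frac{1+|z_1|/4}{2Z},$$
which does not depend on $\omega$. Neither does the mass of $S$, so neither does the probability of a blank.

The two laws of a censored example therefore differ only over $S\cap B(u_j,h)$. This set has volume $O(h^{D-1}\min\{h,v\})$. On it, the two densities are bounded below and differ by $O(a)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (2), the divergence between the censored samples is
$$O\big(na^2h^{D-1}\min\{h,v\}\big)=O(Kc^2).$$
By Pinsker's inequality and the claim, for small $c$,
$$\mathrm{TV}(\text{filtered sample under }\omega,\ \text{filtered sample under }\omega')\le\tfrac14.\tag{3}$$
But $f_\omega(u_j)=-f_{\omega'}(u_j)=\pm a$. A learner attaining margin $a$ would force this distance to be at least $\frac12$. This proves (a).

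**Part (b).** For small constants $c,\epsilon>0$, take
$$f_\pm(z)=c\big(|\cos2\pi z_1|^\nu\pm\epsilon r^\nu\sin2\pi z_1\big),\qquad p_\pm\propto\frac1{1+f_\pm}.$$
Assumptions 1–3 hold and $|f_\pm|\le\frac12$. By reflection, $p_+$ and $p_-$ have the same normalizer. Positive examples therefore have the same constant density under both distributions, and the set of positive examples has the same law.

We show that all votes are positive with probability $1-o(1)$. Fix an example at $z$, and let $t$ be the distance to its $(k-1)$th nearest other example. Since $k\ge KL$, Chernoff's bound gives $t\gtrsim r$ except with probability $n^{-2}$.

The set $B(z,t)\cap\mathcal X$ contains an axis-parallel cube of side $\gtrsim t$. On half of that cube, the first coordinate is at distance $\gtrsim t$ from $\pm\frac14$. So, for small $\epsilon$, the $p_\pm$-average of $f_\pm$ over $B(z,t)$ is $\gtrsim r^\nu$.

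Given $z$ and $t$, the $k-2$ nearer other examples have i.i.d. labels with this mean. Since $kr^{2\nu}\ge KL$, Hoeffding's inequality shows that their sum exceeds 2 except with probability $n^{-2}$. The vote is then positive, and a union bound covers all examples.

The two filtered samples are thus within total variation distance $o(1)$. At $(\frac14,0,\dots,0)\in\mathcal X_0$ we have $f_\pm=\pm c\epsilon r^\nu$, which proves (b).

Finally, if $\alpha\le2$ and (b) does not apply, then $nr^{2\alpha+D}<KL$. Hence $r^\alpha\lesssim\sqrt L\rho_0$, and (a) gives the last assertion. ∎

### B Proofs of Theorem 2 and Corollary 1

Put $a=\rho L^2$ and $N=nh^D$. We may assume $a\le\frac14$, since otherwise no point has margin $4a$. Then $h=o(1)$. The definition of $\rho$ gives
$$R\lesssim h,\qquad N\rho^2\ge1,\qquad N\rho^2\ge h/w.\tag{4}$$

Rounding changes $f$ by $O(\rho)$, and there are $O(n^D)$ relevant grid points. By symmetry, it suffices to fix one with $f\ge3a$ and show that the surviving labels within distance $h$ of it have a positive sum, except with negligible probability.

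**Step 1: reduction to an affine model.** Move the grid point to the origin and let $W=B(0,h)$. For large $n$, the ball $W'=B(0,h+R)$ lies in $\mathcal X$. If $\alpha>1$, rotate so that $\nabla f(0)=\gamma e_1$ with $0\le\gamma\lesssim1$. If $\alpha\le1$, put $\gamma=0$. On $W'$,
$$f(z)\ge f_0(z):=a+\gamma z_1,\qquad |f_0|\le\tfrac12 .$$
Couple the clean labels in $W'$ with labels $Y_i$ that are no larger and have regression function $f_0$.

Let $J(z)=|C\cap B(z,R)|$. By packing and (4),
$$J(z)\lesssim1+(k+L)\rho^2,\qquad |C\cap W'|\lesssim N\rho^2.\tag{5}$$

Consider a clean example at $z\in W$. If $B(z,R)$ contains at least $k$ clean examples, let $V(z)$ be the sum of $Y_i$ over the nearest $k$, and put $u(z)=\operatorname{sgn}(V(z)-2J(z))$. Otherwise put $u(z)=-1$. In the first case, corruptions displace at most $J(z)$ neighbors. So the actual vote is always at least $u(z)$.

An example with label $y$ and vote $y'$ contributes $(y+y')/2$ to the sum of surviving labels. That sum over $W$ is therefore at least
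$$\tfrac12\sum_{X_i\in W}Y_i+\tfrac12U-|C\cap W|,\qquad U:=\sum_{X_i\in W}u(X_i).\tag{6}$$

We bound (6) for a Poisson sample. By Bernstein's inequality, the sum over $W$ of a fixed bounded function of the examples deviates from its mean by $O(\sqrt{NL})=o(Na)$, except with negligible probability. Assumption 3 and the symmetry of $W$ give $n|\int_W\gamma z_1p|\lesssim N\gamma h^2\lesssim N\rho$. So the first sum in (6) has mean $\gtrsim Na$ and is positive. The last term is $o(Na)$ by (5). It remains to prove $U\gtrsim Na$.

**Step 2: a single vote.** Add an example at $z\in W$ and condition on the distance $t$ to its $k$th nearest other clean example. Except with negligible probability, $t\le R$. The $k-1$ nearer examples are then i.i.d. from the distribution restricted to $B(z,t)$. By symmetry and Assumption 3, their labels have mean $f_0(z)+O(\gamma R^2)$. Thus $V(z)$ is a sum of $k$ independent signs, each with mean
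$$f_0(z)+O(\rho)\in[-\tfrac12,\tfrac12].\tag{7}$$

By (5), $J/k\lesssim k^{-1/2}+\rho$. For a large constant $K$, set
$$b=K(\sqrt{L/k}+\rho),\qquad S=\{z\in W:|f_0(z)|\le b\}.$$
Hoeffding's inequality and Mecke's formula show that, except with negligible probability,
$$u(X_i)=\operatorname{sgn}f_0(X_i)\quad\text{for all }X_i\in W\setminus S.\tag{8}$$

**Step 3: the signal.** We use two choices of a random variable $\xi$ and a scale $\sigma$:

- $\xi=0$ and $\sigma=0$;
- $\xi$ is the median of $k$ independent uniform variables on $[-1,1]$, and $\sigma=k^{-1/2}$.

Put $\Phi(s)=2\mathbb P(\xi\le s)-1$. In the second case, $\Phi(s)$ is the expected majority of $k$ independent signs of mean $s$. The density of $\xi$ is then proportional to $(1-s^2)^{(k-1)/2}$, so $\mathbb E\xi^2=1/(k+2)$ and $|\Phi(s)|\lesssim|s|/\sigma$.

Let $\tau=\sigma+\gamma h$ and $\mu=\min\{1,a/\tau\}$, reading division by zero as $\infty$. Note that $\mu\gtrsim a$. We claim that in both cases
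$$n\int_W\Phi(a/2+\gamma z_1)\,p(z)\,dz\gtrsim N\mu.\tag{9}$$

Let $\zeta$ be uniform on $W$ and independent of $\xi$. The variable $\xi-\gamma\zeta_1$ is either zero or has a symmetric log-concave density, and its second moment is at most $\tau^2$. Unimodality and Chebyshev's inequality give
$$\mathbb E\,\Phi(a/2+\gamma\zeta_1)=\mathbb P(|\xi-\gamma\zeta_1|\le a/2)\ge\tfrac34\min\{1,a/(4\tau)\}.$$
If $\gamma=0$, then (9) follows from $p\ge1/\Lambda$. Otherwise $p$ is Lipschitz, and $|\Phi(a/2+\gamma z_1)|\lesssim\min\{1,(a+\gamma h)/\tau\}$ on $W$. Replacing $p$ by $p(0)$ then changes the left side of (9) by
$$O\big(N\min\{h,(ha+\gamma h^2)/\tau\}\big)=o(N\mu).$$
This proves (9).

**Step 4: large $k$.** Suppose $\rho\sqrt k\ge1/L$. Then $b\lesssim\rho L^{3/2}=o(a)$. With $\xi=0$, (8) implies $u(z)\ge\Phi(a/2+\gamma z_1)$ at every clean example in $W$. By (9) and Bernstein's inequality, $U\gtrsim Na$.

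**Step 5: small $k$.** Suppose $\rho\sqrt k<1/L$, and use the second choice of $\xi$. Now $b\lesssim\sigma\sqrt L$.

Under the conditioning of Step 2, $V(z)$ takes each value with probability $O(\sigma)$, by the usual bound on binomial probabilities. By (7) and monotonicity of the majority, up to a negligible error,
$$\mathbb Eu(z)\ge\Phi(a/2+\gamma z_1)-O(\sigma J(z)).$$
By (5),
$$n\sigma\int_WJ\lesssim\sigma(k+L)N\rho^2\lesssim L\sqrt k\,N\rho^2\le N\rho.$$
Mecke's formula and (9) now give $\mathbb EU\gtrsim N\mu$. We show that the deviation of $U$ from its mean is $o(N\mu)$.

By (8), the part of $U$ from $W\setminus S$ agrees with the sum of $\operatorname{sgn}f_0$ outside a negligible event, and their means differ negligibly. Its deviation is therefore $o(Na)$.

For the part from $S$, partition space into axis-parallel cubes $Q$ of side $R$. The contribution of $Q\cap S$ depends only on the examples within distance $R$ of $Q$. Hence the contributions fall into $3^D$ classes, each consisting of independent variables.

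Each contribution is bounded in absolute value by the number of examples in $Q\cap S$. Clip it at a large multiple of $n\operatorname{Vol}(Q\cap S)+L$. By Poisson tail bounds, this changes it with negligible probability and changes its mean negligibly. Only $O((h/R)^D)=O(N/L)$ cubes meet $W$. By Hoeffding's inequality in each class, except with negligible probability the squared deviation is
$$O(\Gamma+L^2N),\qquad \Gamma:=L\cdot n\operatorname{Vol}(S)\cdot\max_Qn\operatorname{Vol}(Q\cap S).$$

By (4), $L^2N\le L^2N^2\rho^2=o(N^2a^2)$. Since $S$ lies in a slab of width $2b/\gamma$ and $R\ge r$,
$$\frac{\Gamma}{N^2}\lesssim\frac{L(k+L)}N\min\Big\{1,\frac b{\gamma h}\Big\}\min\Big\{1,\frac b{\gamma r}\Big\}.$$
In particular $\Gamma/N^2\lesssim L(k+L)\rho^2=o(1)$. If $\gamma h\le\sigma$, the same bound gives $\tau^2\Gamma/N^2\lesssim L^2\rho^2$. If $\gamma h>\sigma$, then $\tau\le2\gamma h$, and the last inequality of (4) gives
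$$\frac{\tau^2\Gamma}{N^2}\lesssim\frac{L^2h}N\min\Big\{kb,\frac{kb^2}r\Big\}\lesssim\frac{L^3h}N\min\Big\{\sqrt k,\frac1r\Big\}\lesssim\frac{L^3h}{Nw}\le L^3\rho^2 .$$
In both cases $\tau^2\Gamma/N^2=o(a^2)$. So $\Gamma=o(N^2\mu^2)$, and $U\gtrsim N\mu\gtrsim Na$. ∎

**Proof of Corollary 1.** Theorem 2 bounds the expected excess risk by $32(4\rho L^2)^2+1/n$, and $1/n\le\rho^2$.

For the lower bound, use the family and notation of Theorem 1(a). For large $n$ we have $\partial_1f_\omega\ge\frac18$ and $p_\omega\le2$, so the Tsybakov condition holds. On the set
$$\{z:|z-u_j|\le h/2,\ |z_1|\le2a\},$$
which has volume $\gtrsim h^{D-1}a$, we have $\omega_jf_\omega\ge a/2$. Draw $\omega$ uniformly. By (3), any learner errs at each point of this set with probability at least $\frac38$. Its average excess risk is thus $\gtrsim Mh^{D-1}a^2\asymp a^2$. The restriction on $k$ gives $r^\alpha\le\rho_0$, so $a^2\gtrsim\rho^2/L$. ∎

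### C Proof of Theorem 3

The estimator uses unusually tight clusters of survivors. We weight them so that the effect of deleted examples cancels in expectation, whatever the locations of those examples were. Constants may now also depend on $k$ and $\varepsilon$.

Write $k=2m-1$. Partition $\mathcal X$ into cubes $Q$ of side $h=1/\lceil n^{1/(2\alpha+D)}\rceil$, and put $N=nh^D\asymp\rho_0^{-2}$. Choose $\delta>0$ with $m\delta<\min\{\varepsilon,\alpha/(2\alpha+D)\}$, and an integer $M>\max\{m,3/\delta\}$. Set
$$\theta=n^{-\delta},\qquad t=(\theta/n)^{1/D},\qquad d=M!\,t=o(h).$$
Call a set *tight in $Q$* if it consists of $m$ points of $Q$ and has diameter at most $t$. Let $\mathcal H$ be the class of functions that satisfy Assumption 2 and are bounded in absolute value by $1-1/\Lambda$. We take $C=\emptyset$ until Step 5.

**Step 1: the weights.** An example with label $y$ survives exactly when its $m$th nearest example of label $y$, counting itself, is strictly closer than its $m$th nearest example of label $-y$. This description holds almost surely. We use it to define survival in any finite labeled set, placing missing neighbors at infinite distance. It has the following consequence.

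*Locality.* If $A$ is a set of at least $m$ equally labeled examples, the survival of its members depends only on the examples within distance $\operatorname{diam}A$ of $A$.

Fix $g\in\mathcal H$, a sign $y$, a cube $Q$ and a function $q$ on $Q$ with $|q|\le2$. For finite sets $A\subseteq E\subset\mathcal X$, label the points of $E$ independently with means given by $g$. Let $P(A\mid E)$ be the probability that all points of $A$ receive label $y$ and survive in $E$. For $|E|\ge m$,
$$P(E\mid E)=\pi_{g,y}(E):=\prod_{z\in E}\frac{1+yg(z)}2\ge(2\Lambda)^{-|E|}.$$

If $A$ is tight in $Q$, let $H(A)$ be the value of $q$ at its lexicographically first point. Otherwise let $H(A)=0$. Set $\lambda_{g,y}(A)=0$ unless $m\le|A|\le M$. Define the remaining weights recursively by requiring
$$\sum_{A\subseteq E}\lambda_{g,y}(A)P(A\mid E)=\sum_{A\subseteq E}H(A)\qquad\text{whenever }|E|\le M.\tag{10}$$

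**Lemma 1.** The weights are $O(1)$ and are $O(1)$-Lipschitz in $g$ for the supremum norm. Moreover, $\lambda_{g,y}(E)=0$ unless $E$ meets $Q$ and $\operatorname{diam}E\le|E|!\,t$.

*Proof.* The recursion has bounded depth. Its probabilities are $O(1)$-Lipschitz in $g$, and it divides only by $\pi_{g,y}$, which is bounded below. This gives the first assertion. If $E$ misses $Q$, its weight vanishes by induction.

For the diameter bound, induct on $j=|E|$. When $j=m$, the weight is $H(E)/\pi_{g,y}(E)$, so the bound holds. Suppose $j>m$ and $\operatorname{diam}E>j!\,t$. Then $E$ splits into two nonempty parts at distance greater than $(j-1)!\,t$. Every tight set, and every proper subset $A$ with nonzero weight, lies in one part. By locality, $P(A\mid E)$ is unchanged when $E$ is replaced by that part. Subtracting equation (10) for the two parts from equation (10) for $E$ leaves $\lambda_{g,y}(E)\pi_{g,y}(E)=0$. ∎

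**Step 2: counting clusters.** Subdivide each $Q$ into $K^D$ equal subcubes, for a constant $K$ chosen in Step 4. With probability $1-O(n^{-2})$, the following hold.

1. In the graph joining sample points at distance at most $d$, every component has at most $M$ points.
2. Each $Q$ contains $O(N)$ sample points and $O(N\theta^{m-1})$ tight sets of sample points. It meets $O(N\theta^m)$ sets of sample points with more than $m$ members and diameter at most $d$.
3. Each subcube contains $\gtrsim N\theta^{m-1}$ tight sets of positive survivors.

Indeed, the expected number of connected sets of $M+1$ points is $O(n\theta^M)=O(n^{-2})$, which gives item 1. Chernoff's bound gives the count of points in $Q$.

For the other counts, Poissonize and partition space into cubic cells of diameter $t$. The number of cells meeting $Q$, and the number inside any subcube, are both $\asymp N/\theta$. A cell has at least $j$ examples within distance $d$ with probability $O(\theta^j)$, for $j=m,m+1$. With probability $\gtrsim\theta^m$, a cell inside $\mathcal X$ contains exactly $m$ examples, all positive, and has no other example within distance $t$. These $m$ examples then survive.

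Each of these families of events splits into $O(1)$ classes of independent events. Since $N\theta^m$ grows polynomially, Chernoff's bound gives the claimed orders for the numbers of such cells, except with negligible probability. Under item 1, each cell meets only $O(1)$ sets of sample points of diameter at most $d$. Items 2 and 3 follow.

**Step 3: the estimator.** Let $F_y$ be the set of survivors with label $y$, and define
$$\Psi(g,Q,q)=\sum_{y=\pm1}y\sum_{A\subseteq F_y}\lambda_{g,y}(A).$$
This depends on the data only through the filtered sample, and is linear in $q$.

Condition on locations satisfying items 1 and 2. By Lemma 1 and locality, $\Psi(f,Q,q)$ is a sum of $O(N)$ independent bounded terms, one for each component meeting $Q$. Each term has mean zero, because the right side of (10) does not depend on $y$.

Let $q$ range over the monomials of degree at most $\ell$, in coordinates that rescale $Q$ to the unit cube. By Hoeffding's inequality, except with negligible probability, $g=f$ satisfies
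$$|\Psi(g,Q,q)|<L\sqrt N\quad\text{for all these }Q\text{ and }q.\tag{11}$$
Let $\hat f$ be the first function satisfying (11) in a fixed sequence that is dense in $\mathcal H$ for the supremum norm, or zero if there is none. By continuity in $g$, there is one whenever $f$ satisfies (11).

**Step 4: accuracy.** Let $e=\|f-\hat f\|_\infty$ be attained at $x^*\in Q$. We may assume $e\ge Lh^\alpha$, since otherwise we are done. Let $q$ be the Taylor polynomial of degree $\ell$ of $(f-\hat f)/e$ at $x^*$. On $Q$, it differs from that function by $O(1/L)$. Thus $|q|\le2$ on $Q$, and $|q(x^*)|=1$.

By equivalence of norms on polynomials, $q$ has bounded coefficients in the rescaled coordinates and is $O(1/h)$-Lipschitz. For a large enough constant $K$, it follows that $|q|\ge\frac12$ on the subcube containing $x^*$. By (11) and linearity,
$$|\Psi(\hat f,Q,q)-\Psi(f,Q,q)|\lesssim L\sqrt N.\tag{12}$$

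For a tight set $A$, the mean value theorem gives
$$y\Big(\frac1{\pi_{\hat f,y}(A)}-\frac1{\pi_{f,y}(A)}\Big)=\sum_{z\in A}\kappa_z\,(f-\hat f)(z)$$
with positive coefficients $\kappa_z\asymp1$. Since $t=o(h)$, we have $(f-\hat f)(z)=e\,(H(A)+o(1))$ uniformly over $z\in A$. So each tight subset of $F_+$ or $F_-$ contributes at least $e\,(cH(A)^2-o(1))$ to $\Psi(\hat f,Q,q)-\Psi(f,Q,q)$.

By items 2 and 3, these contributions total $\gtrsim eN\theta^{m-1}$. By Lemma 1 and item 2, larger sets contribute $O(eN\theta^m)$, which is of smaller order. Comparing with (12), for large $n$,
$$e\lesssim LN^{-1/2}\theta^{1-m}=o(n^\varepsilon\rho_0).$$

**Step 5: corruptions.** Since $S_2(C)\ge h$, only $O(1)$ corrupted points lie within distance $2d$ of any $Q$. By item 1, each has $O(1)$ examples within distance $2d$. By Lemma 1 and locality, adding $C$ changes only those terms of $\Psi(g,Q,q)$ indexed by subsets of these examples. It therefore changes $\Psi$ by $O(1)$, uniformly in $g$.

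Hoeffding's bound in Step 3 is $O(\sqrt{NL})$, so $f$ still satisfies (11). Inequality (12) still holds for the statistic computed without $C$, and Step 4 applies unchanged. ∎
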